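\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mat}[1]{\mathrm{M}_d(#1)}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Linf}{L^{\infty-}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On Random Operator-Valued Matrices:\\ A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

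\begin{document}

\maketitle

\begin{abstract}
Diaz proved that the mean $\Mat{\C}$-valued moments of a normalized sum of independent and free copies of a selfadjoint centered element of $\Linf(\Omega,\mathcal{F},\mathbb{P})\otimes\Mat{\calA}$ converge to operator-valued semicircular moments. We give a short proof from the definition of freeness and the classical law of large numbers, with no classification of partitions, no cumulants and no conditioning. The proof does not use selfadjointness, and it shows that the random moments themselves converge, almost surely and in $L^p$ for every finite $p$.
\end{abstract}

\section{Introduction}

This section describes the theorem to be proved, the known routes to it and the sources of our argument. The notation is fixed in the next one, and all proofs are collected in Section \ref{Section:Proofs}.

Random operator-valued matrices were introduced by Diaz \cite{Diaz} as limits of block random matrices from wireless communications in which the weights of the blocks are themselves random. They are finite sums $\bZ=\sum_i a_i\otimes\bZ_i$, where the $a_i$ are classical random variables with all moments and the $\bZ_i$ are $d\times d$ matrices over a non-commutative probability space. Two expectations act on them, the classical $\EE$ and the matrix-valued $E$. The central limit theorem \cite[Theorem 2]{Diaz} concerns the normalized sum $\bS_N$ of $N$ independent and free copies of a selfadjoint $\bZ$ with $E(\bZ)=0$. It states that $\EE(E(\bS_N^m))$ tends to the $m$-th semicircular moment with covariance $\hat\eta(B)=\EE(E(\bZ B\bZ))$.

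The operator-valued central limit theorem for free identically distributed summands \cite{Voiculescu95,Speicher98} does not apply directly. The copies need not be free with respect to $\EE\circ E$, and at a fixed sample point they need not be identically distributed. The proof in \cite{Diaz} therefore adapts the moment method of \cite{NicaSpeicher,Speicher98}. It sorts the terms of $\bS_N^m$ by set partitions and splits these into four classes. Partitions with a singleton and crossing pairings vanish by rules for mixed moments of free elements, partitions with few blocks are discarded by counting, and non-crossing pairings are evaluated through a cancellation lemma proved by conditioning. One could instead fix the sample point and use operator-valued cumulants, which places the work in the theorem that mixed cumulants vanish \cite{Speicher98}. For non-random summands there are also proofs by resolvent estimates \cite{Speicher07,MaiSpeicher} and by the Lindeberg method \cite{BannaMai}. These use rules for mixed moments too, together with positivity and operator norms.

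Our proof needs none of these tools. We write down a recursion that is polynomial in $\eps=N^{-1/2}$, and one geometric series shows that it produces the random moments $E(\bS_N^m)$ exactly. The terms without $\eps$ form the semicircular recursion for the empirical covariance of the summands, and this covariance tends to $\hat\eta$. Freeness is used once, in the form of its definition. Independence is used once, in the law of large numbers.

The main devices are known. Expanding the resolvent of a free sum in alternating products of centered elements is the method of Haagerup \cite{Haagerup} and Lehner \cite[Lemma 3.1 and Theorem 3.3]{Lehner}, which is the work closest to our Proposition \ref{Prop:Exact}. It has precursors for random walks on free products, e.g.\ \cite{Woess}, and an operator-valued version due to Aagaard \cite{Aagaard}. Proposition \ref{Prop:Exact} is thus a form of Voiculescu's additivity of the $R$-transform \cite{Voiculescu95}, a classical route to free limit theorems, although we prove it from scratch. Comparing the sum with its limit through an approximate quadratic equation is the strategy of \cite{Speicher07}. What we add is a choice of unknowns that replaces the inversion of Cauchy transforms by a single polynomial recursion, from which both the limit and the integrability needed to apply $\EE$ can be read off.

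\section{Notation and Setting}

We keep the setting of \cite{Diaz}. Fix $d\geq1$ and a probability space $(\Omega,\mathcal{F},\mathbb{P})$ with expectation $\EE$, and let $\Linf=\bigcap_{p<\infty}L^p(\Omega,\mathcal{F},\mathbb{P})$. The exponent $p$ always ranges over $[1,\infty)$. Let $\calA$ be a unital complex algebra and $\varphi$ a linear functional on it with $\varphi(1)=1$. Applying $\varphi$ to each entry gives a map $E:\Mat{\calA}\to\Mat{\C}$.

A \emph{random operator-valued matrix} is an element of the algebraic tensor product $\Linf\otimes\Mat{\calA}$, and a \emph{random matrix} is an element of the subalgebra $\Linf\otimes\Mat{\C}$. We write $E$ also for $\mathrm{id}\otimes E$. This map takes values in the random matrices, and $E(B)=B$ and $E(B\bX B')=BE(\bX)B'$ for all random matrices $B,B'$. The $L^p$ norms of random matrices refer to any fixed norm on $\Mat{\C}$.

All series are formal power series in a central variable $t$, and $E$ acts on them coefficientwise. If $\bU$ has no constant term then $(\I-\bU)^{-1}=\sum_{k\geq0}\bU^k$, the sum being finite in each degree.

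\section{Definitions}

The following notions are those of \cite{Diaz,Speicher98}.

\begin{definition}
Subalgebras $\calA_1,\calA_2,\ldots$ of $\Mat{\calA}$ that contain $\Mat{\C}$ are \emph{free over} $\Mat{\C}$ if
\begin{equation}
\label{Eq:Free}
E(\bX_1\cdots\bX_r)=0
\end{equation}
whenever $r\geq1$, $\bX_s\in\calA_{j_s}$ and $E(\bX_s)=0$ for each $s$, and consecutive indices $j_s,j_{s+1}$ are distinct.
\end{definition}

Equation (\ref{Eq:Free}) then holds also for $\bX_s\in\Linf\otimes\calA_{j_s}$ with $E(\bX_s)=0$. Indeed, if $\bX=\sum_l b_l\otimes\bX'_l$ has $E(\bX)=0$, then $\bX=\sum_l b_l\otimes(\bX'_l-E(\bX'_l))$, and it suffices to multiply out. By multilinearity it holds for series with such coefficients as well.

\begin{definition}
\label{Def:Copies}
Let $\bZ=\sum_{i=1}^n a_i\otimes\bZ_i$. The elements $\bZ^{(j)}=\sum_{i=1}^n a_i^{(j)}\otimes\bZ_i^{(j)}$, $j\geq1$, are \emph{independent and free copies} of $\bZ$ if
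\begin{itemize}
\item[a)] the vectors $a^{(j)}=(a_1^{(j)},\ldots,a_n^{(j)})$ are independent, each with the law of $(a_1,\ldots,a_n)$;
\item[b)] the algebras $\calA_j$ generated by $\Mat{\C}$ and $\bZ_1^{(j)},\ldots,\bZ_n^{(j)}$ are free over $\Mat{\C}$, and
\begin{equation*}
E\big(B_0\bZ^{(j)}_{i_1}B_1\cdots\bZ^{(j)}_{i_k}B_k\big)=E\big(B_0\bZ_{i_1}B_1\cdots\bZ_{i_k}B_k\big)
\end{equation*}
for all $j$, $k$, $i_1,\ldots,i_k$ and all $B_0,\ldots,B_k\in\Mat{\C}$.
\end{itemize}
\end{definition}

\begin{definition}
A random operator-valued matrix $\bZ$ is \emph{centered}\footnote{In \cite{Diaz} one asks for a representation of $\bZ$ with $E(\bZ_i)=0$ for all $i$. This is equivalent, by the rewriting that follows equation (\ref{Eq:Free}).} if $E(\bZ)=0$.
\end{definition}

Copies of a centered element are centered, because $E(\bZ^{(j)})=\sum_i a_i^{(j)}E(\bZ_i)$ has the law of $E(\bZ)$.

\begin{definition}
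Let $\eta:\Mat{\C}\to\Mat{\C}$ be linear and let $\NC_2(m)$ be the set of non-crossing pairings of $\{1,\ldots,m\}$. Put $\kappa_\emptyset(\eta)=\I$ and $\kappa_\pi(\eta)=\eta(\kappa_{\pi'}(\eta))\,\kappa_{\pi''}(\eta)$, where $\pi'$ and $\pi''$ are the parts of $\pi$ inside and to the right of the pair containing $1$. The \emph{semicircular moments} with covariance $\eta$ are $\sigma_m(\eta)=\sum_{\pi\in\NC_2(m)}\kappa_\pi(\eta)$.
\end{definition}

Summing over $\pi'$ and $\pi''$ gives the only fact about pairings that we use:
\begin{equation}
\label{Eq:Semicircular}
\sigma_0(\eta)=\I,\qquad \sigma_m(\eta)=\sum_{r+s=m-2}\eta(\sigma_r(\eta))\,\sigma_s(\eta)\quad(m\geq1).
\end{equation}
In sums of this kind $r,s\geq0$, so the sum is empty for $m=1$.

\section{Moment Series of the Normalized Sum}

Let $\bZ^{(1)},\bZ^{(2)},\ldots$ be independent and free copies of a centered $\bZ$. Fix $N$ and put
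\begin{equation*}
\eps=N^{-1/2},\qquad \bS_N=\eps\big(\bZ^{(1)}+\cdots+\bZ^{(N)}\big).
\end{equation*}
We define series $Q_j=\sum_{m\geq1}Q_{j,m}t^m$, $1\leq j\leq N$, and $M=\sum_{m\geq0}M_mt^m$, with random matrices as coefficients, by
\begin{equation}
\label{Eq:System}
M=\I+\frac1N\sum_{j=1}^N Q_j,\qquad Q_j=\sum_{k\geq2}\eps^{k-2}E\big(\bV_j^k\big),\qquad\text{where } \bV_j=t\bZ^{(j)}M-\eps Q_j.
\end{equation}
Their dependence on $N$ is left implicit. This is a recursive definition, since in degree $m$ the second equation reads
\begin{equation}
\label{Eq:Recursion}
Q_{j,m}=\sum_{k=2}^m\eps^{k-2}\sum_{\substack{r_1+\cdots+r_k=m\\ r_1,\ldots,r_k\geq1}}E\Big(\big(\bZ^{(j)}M_{r_1-1}-\eps Q_{j,r_1}\big)\cdots\big(\bZ^{(j)}M_{r_k-1}-\eps Q_{j,r_k}\big)\Big),
\end{equation}
and only coefficients of degree less than $m$ occur on the right. Each equation in (\ref{Eq:System}) has one purpose. The first makes $\I-\sum_j\eps\bV_j$ factor as $(\I-t\bS_N)M$, and the second makes $\sum_{k\geq1}(\eps\bV_j)^k$ centered.

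\begin{proposition}
\label{Prop:Exact}
In this setting, $M_m=E(\bS_N^m)$ for all $m\geq0$.
\end{proposition}

\section{Central Limit Theorem}

For selfadjoint $\bZ$, the last assertion below is \cite[Theorem 2]{Diaz}.

\begin{theorem}
\label{Thm:CLT}
Let $\bZ\in\Linf\otimes\Mat{\calA}$ be centered, let $\bZ^{(1)},\bZ^{(2)},\ldots$ be independent and free copies of $\bZ$, and let $\hat\eta(B)=\EE(E(\bZ B\bZ))$ for $B\in\Mat{\C}$. For every $m\in\N$, the random matrix $E(\bS_N^m)$ converges to $\sigma_m(\hat\eta)$ as $N\to\infty$, almost surely and in $L^p$ for every finite $p$. In particular,
\begin{equation*}
\lim_{N\to\infty}\EE\big(E(\bS_N^m)\big)=\sum_{\pi\in\NC_2(m)}\kappa_\pi(\hat\eta).
\end{equation*}
\end{theorem}

Since independence enters only through the law of large numbers, other forms of that law give other forms of the theorem. We record two.

\begin{corollary}
\label{Cor:Rate}
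Under the hypotheses of Theorem \ref{Thm:CLT}, for every $m$ and every finite $p$ there is a constant $C$, independent of $N$, such that $\|E(\bS_N^m)-\sigma_m(\hat\eta)\|_{L^p}\leq CN^{-1/2}$.
\end{corollary}

\begin{corollary}
\label{Cor:Stationary}
Keep the hypotheses of Theorem \ref{Thm:CLT}, except that the sequence $(a^{(j)})_{j\geq1}$ is strictly stationary rather than independent. Then the limits $c_{i,k}=\lim_N\frac1N\sum_{j=1}^N a_i^{(j)}a_k^{(j)}$ exist almost surely, and $E(\bS_N^m)\to\sigma_m(\eta_\infty)$ almost surely and in $L^p$ for every finite $p$, where $\eta_\infty$ is the random covariance $\eta_\infty(B)=\sum_{i,k}c_{i,k}E(\bZ_iB\bZ_k)$.
\end{corollary}

\section{Example}

To see the recursion at work, take $d=1$ and write $\mu_{j,k}=E((\bZ^{(j)})^k)$. Equation (\ref{Eq:Recursion}) gives
\begin{equation*}
Q_{j,1}=0,\qquad Q_{j,2}=\mu_{j,2},\qquad Q_{j,3}=\eps\mu_{j,3},\qquad Q_{j,4}=2\mu_{j,2}M_2+\eps^2(\mu_{j,4}-2\mu_{j,2}^2).
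\end{equation*}
If $\langle\cdot\rangle$ denotes the average over $1\leq j\leq N$, Proposition \ref{Prop:Exact} yields
\begin{equation*}
E(\bS_N^2)=\langle\mu_{j,2}\rangle,\qquad E(\bS_N^3)=\eps\langle\mu_{j,3}\rangle,\qquad E(\bS_N^4)=2\langle\mu_{j,2}\rangle^2+\eps^2\langle\mu_{j,4}-2\mu_{j,2}^2\rangle.
\end{equation*}
The terms without $\eps$ are the semicircular moments for the empirical variance $\langle\mu_{j,2}\rangle$. The third moment shows that the exponent in Corollary \ref{Cor:Rate} cannot be improved in general.

\section{Proofs of the Main Results}
\label{Section:Proofs}

\begin{proof}[{\bf Proof of Proposition \ref{Prop:Exact}}]
Put $\bU_j=\eps\bV_j$ and $\bY_j=\sum_{k\geq1}\bU_j^k$. These series have no constant term, and their coefficients lie in $\Linf\otimes\calA_j$, since this algebra contains every random matrix. As $E(\bZ^{(j)})=0$, the second equation in (\ref{Eq:System}) gives
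\begin{equation*}
E(\bY_j)=-\eps^2Q_j+\sum_{k\geq2}\eps^kE(\bV_j^k)=0.
\end{equation*}
The geometric series $\bW=(\I-\sum_j\bU_j)^{-1}$ is the sum of all words in the letters $\bU_1,\ldots,\bU_N$. Cutting each word into maximal runs of one letter, we get
\begin{equation*}
\bW=\I+\sum_{r\geq1}\ \sum_{j_1\neq j_2,\ldots,\,j_{r-1}\neq j_r}\bY_{j_1}\cdots\bY_{j_r},
\end{equation*}
so $E(\bW)=\I$ by (\ref{Eq:Free}). The first equation in (\ref{Eq:System}) gives
\begin{equation*}
\I-\sum_j\bU_j=\I-t\bS_NM+(M-\I)=(\I-t\bS_N)M.
\end{equation*}
Hence $(\I-t\bS_N)^{-1}=M\bW$, and applying $E$ we obtain $\sum_m E(\bS_N^m)t^m=M$.
\end{proof}

In the remaining proofs a family of random matrices, indexed by $N$ and possibly by $j\leq N$, is called $O(1)$ if it is bounded in each $L^p$, uniformly in $N$ and $j$. It is called $O(\eps)$ if it is $\eps$ times such a family. By the inequalities of H\"older and Minkowski, products, sums and averages over $j$ of $O(1)$ families are $O(1)$.

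\begin{proof}[{\bf Proof of Theorem \ref{Thm:CLT}}]
By Definition \ref{Def:Copies}\,b), every entry of the right side of (\ref{Eq:Recursion}) is a polynomial, the same for all $j$ and $N$, in $\eps$, $a^{(j)}$ and the entries of $M_r$ and $Q_{j,r}$ with $r<m$. Now $\eps\leq1$, and the $a^{(j)}$ have a common law with all moments. So $Q_{j,m}$ and $M_m$ are $O(1)$, by induction on $m$. It follows that the terms of (\ref{Eq:Recursion}) with a factor $\eps$ contribute $O(\eps)$, which leaves
\begin{equation*}
Q_{j,m}=\sum_{r+s=m-2}E\big(\bZ^{(j)}M_r\bZ^{(j)}\big)M_s+O(\eps).
\end{equation*}
Averaging over $j$ we get, for $m\geq1$,
\begin{equation}
\label{Eq:Approximate}
M_m=\sum_{r+s=m-2}\eta_N(M_r)M_s+O(\eps),\qquad\text{where}\quad
\eta_N(B)=\sum_{i,k=1}^n\Big(\frac1N\sum_{j=1}^Na_i^{(j)}a_k^{(j)}\Big)E(\bZ_iB\bZ_k).
\end{equation}
By the strong law of large numbers, $\eta_N\to\hat\eta$ almost surely. The error term also tends to $0$ almost surely, because its fourth moment is at most a constant times $N^{-2}$, which is summable. Since $M_0=\I$, comparing (\ref{Eq:Approximate}) with (\ref{Eq:Semicircular}) shows by induction on $m$ that $M_m\to\sigma_m(\hat\eta)$ almost surely. As $M_m$ is bounded in $L^{2p}$, the convergence holds in $L^p$ by uniform integrability. By Proposition \ref{Prop:Exact}, $M_m=E(\bS_N^m)$, and the case $p=1$ gives the convergence of the means.
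\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Rate}}]
For i.i.d.\ random variables $\xi_j\in L^p$ with mean zero and $p\geq2$, the Marcinkiewicz--Zygmund inequality gives $\|\xi_1+\cdots+\xi_N\|_{L^p}\leq C_p\sqrt N\,\|\xi_1\|_{L^p}$; see \cite[Chapter 3]{Gut}. Taking $\xi_j=a_i^{(j)}a_k^{(j)}-\EE(a_ia_k)$ and using H\"older's inequality, we get $\eta_N(M_r)=\hat\eta(M_r)+O(\eps)$, where the linear map $\hat\eta$ is applied at each sample point. So (\ref{Eq:Approximate}) holds with $\hat\eta$ in place of $\eta_N$, and (\ref{Eq:Semicircular}) gives $M_m=\sigma_m(\hat\eta)+O(\eps)$ by induction on $m$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Stationary}}]
Independence was not used in Proposition \ref{Prop:Exact}, in the $O(1)$ bounds or in (\ref{Eq:Approximate}). By Birkhoff's ergodic theorem, the averages of a strictly stationary integrable sequence converge almost surely. Thus the $c_{i,k}$ exist and $\eta_N\to\eta_\infty$ almost surely, and the proof of Theorem \ref{Thm:CLT} concludes with $\eta_\infty$ in place of $\hat\eta$.
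\end{proof}

\end{document}
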